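# Partial Sampling, Linear Programming and Belief Propagation in Frustrated Binary Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a binary pairwise model, variables that are not tied in the linear programming (LP) relaxation take their MAP values, however frustrated the rest of the graph is. We prove the corresponding statement for sampling, at every temperature, for all binary pairwise models with positive potentials.

We define a convex relaxation whose non-tied variables agree with an exact sample. Every true marginal is at most twice the corresponding belief, and ties occur only if there is a frustrated cycle. The relaxation is infinite dimensional, but a polynomial-time algorithm recovers, with high probability, the variables that are non-tied by a fixed relative margin.

We use these results to decide when the Bethe free energy of a connected binary pairwise model is asymptotically exact on all of its locally tree-like covers. This happens if and only if one explicit double cover has the same minimal Bethe free energy per node. Otherwise, assuming the Unique Games Conjecture and NP ≠ RP, the free energy per node of such covers cannot be approximated to within some constant in polynomial time.

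## 1 Introduction

Approximate MAP inference often comes with a certificate. Weiss, Yanover and Meltzer [25] showed that max-product belief propagation (BP) with a provably convex free energy gives the MAP when its beliefs have no ties. They also gave conditions under which the non-tied beliefs are correct in the presence of frustrated cycles. For binary pairwise models no condition is needed [9]. This property, called *persistency*, goes back to Nemhauser and Trotter [14] and to roof duality [5].

Much less is known for marginals and samples. Some convex free energies bound the partition function [22], but this says little about any one marginal. Bounds on marginals such as [7, 12] consider the worst boundary condition on a tree, so they need correlations to decay. Even on graphs with few short cycles, BP is known to be exact mainly under correlation decay [3], for ferromagnets whose fields have one sign [2], and for homogeneous two-spin models on regular bipartite graphs [19]. For homogeneous repulsive models on regular graphs, inference becomes NP-hard where correlation decay ends [19, 26].

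In this paper we show that persistency holds at positive temperature. All results concern binary pairwise models with positive potentials.

Theorem 1 gives a convex relaxation of sampling whose non-tied variables agree with an exact sample. Theorem 2 computes these variables in polynomial time, up to any fixed margin relative to the largest total coupling at a node. Neither theorem restricts the graph, the signs or the temperature.

Theorems 3 and 4 give a dichotomy for the locally tree-like covers of an arbitrary connected model. Either the Bethe prediction for the free energy is right on all of them, or approximating the free energy is hard under the Unique Games Conjecture. The criterion involves only global minima of the Bethe free energy, so it allows BP to have several fixed-points.

Several ingredients come from earlier work. The reduction of the partition function to a sequence of perturbed maximizations is due to Hazan and Jaakkola [6]. Evaluating a stochastic gradient method recursively along one scenario is due to Zhang and Jaillet [28] and Cetin, Chen and Goldberg [1]. They bound the total objective, whereas we need the correctness of individual variables. The double cover was used for partition functions by Ruozzi and Jebara [18]. The recent subexponential algorithm of Liu and Yin [11] concerns log-supermodular models, which have no frustration.

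### 1.1 Binary models and LP relaxation

Any binary pairwise model with positive potentials can be written, for $x\in\{-1,1\}^n$, as

$$\Pr(x)=\frac1Z e^{-E(x)/T},\qquad E(x)=\sum_{ij}w_{ij}\,|x_i-s_{ij}x_j|-\sum_i h_ix_i. \tag{1}$$

Here $T>0$, the sum is over the edges of a simple graph, $w_{ij}>0$ and $s_{ij}=\pm1$. The true free energy is $\Phi=-T\ln Z$.

Formula (1) defines a convex function $E$ on $\mathbb R^n$. Minimizing it over $[-1,1]^n$ is the usual LP relaxation with the edge variables eliminated. A variable is *tied* if its value is $0$.

A *signing* $\tau\in\{-1,1\}^n$ satisfies the edge $ij$ if $s_{ij}=\tau_i\tau_j$. We write $\mathrm{fr}(G)$ for the least number of edges of the model $G$ that a signing can violate. The model is *balanced* if $\mathrm{fr}(G)=0$. Equivalently, it has no *frustrated cycle*, meaning a cycle whose signs have product $-1$. *Flipping* by $\tau$ replaces $x_i$ with $\tau_ix_i$ and makes every satisfied edge attractive ($s_{ij}=1$).

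### 1.2 The Bethe free energy and graph covers

For locally consistent beliefs $b$, the Bethe free energy is

$$F(b)=\sum_i(U_i-TH_i)+\sum_{ij}(U_{ij}+TI_{ij}), \tag{2}$$

where $U$, $H$ and $I$ denote average energy, entropy and mutual information. We write $\phi(G)$ for its global minimum.

An *$N$-cover* of a model $B$ has $N$ copies of each node, and replaces each edge with a perfect matching between the copies of its ends. Potentials are copied. Beliefs can be copied too, so $\phi(G)\le N\phi(B)$ for every $N$-cover $G$. A sequence of covers with $N\to\infty$ is *locally tree-like* if, for each $k$, it has $o(N)$ cycles of length at most $k$.

We use three known facts.

- **(F1)** Minimizers of $F$ are strictly positive and are BP fixed-points [27].
- **(F2)** If $G$ is balanced then $\Phi(G)\le\phi(G)$ [17].
- **(F3)** Let $\tilde G$ be a uniformly random $M$-cover of $G$, and let $|G|$ count nodes and edges. Counting assignments by their empirical beliefs gives $\mathbb E Z(\tilde G)\le (M+1)^{O(|G|)}e^{-M\phi(G)/T}$ [21]. Also, for fixed $k$ and bounded degree, $\tilde G$ has $O(|G|)$ cycles of length at most $k$ in expectation.

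The *double cover* $\hat B$ has nodes $(i,\tau)$, where $\tau=\pm1$ is called the *sheet*. Each edge $ij$ of $B$ joins $(i,\tau)$ to $(j,\tau s_{ij})$. Signing each node by its sheet shows that $\hat B$ is balanced. Define

$$\Delta(B)=\phi(B)-\tfrac12\phi(\hat B)\ \ge 0 .$$

Then $\Delta(B)=0$ exactly when some minimizer on $\hat B$ is *symmetric*, that is, unchanged by exchanging the sheets.

We address three questions:

- Which variables of an exact sample does a convex relaxation determine?
- Can they be computed efficiently?
- On locally tree-like graphs, when are the remaining ties negligible?

## 2 Sampling as a MAP problem

Let $\ell_1,\dots,\ell_n$ be independent noise variables with $P(\ell_i\le z)=1/(1+e^{-2z/T})$.

**Definition:** A *policy* is a random vector $y\in[-1,1]^n$ in which $y_i$ is a measurable function of $\ell_1,\dots,\ell_i$. It is *integer* if all its values are $\pm1$. Its cost is

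$$C(y)=\mathbb E\big[E(y)-\langle \ell,y\rangle\big].$$

We identify policies that agree almost surely. The next lemma is the binary case of [6, Theorem 1], together with uniqueness.

**Sampling lemma:** $C$ has a unique minimizer $X$ among integer policies. It has distribution $\Pr$, and $C(X)=\Phi$.

**Proof:** By the chain rule, every integer policy $y$ satisfies

$$C(y)-\Phi=\sum_i\mathbb E\big[-T\ln\Pr(y_i\mid y_1,\dots,y_{i-1})-\ell_iy_i\big].$$

Condition on $\ell_1,\dots,\ell_{i-1}$, and let $\pi_\pm=\Pr(\pm1\mid y_1,\dots,y_{i-1})$. The $i$th term is minimized by taking $y_i=1$ exactly when $2\ell_i>T\ln(\pi_-/\pi_+)$, an event of probability $\pi_+$. Since $\mathbb E\ell_i=0$ and $\mathbb E(2\ell_i-z)_+=T\ln(1+e^{-z/T})$, the minimum is

$$-T\ln\pi_--T\ln(1+\pi_+/\pi_-)=0 .$$

So $C(y)\ge\Phi$, with equality if and only if this rule is followed for every $i$. □

We call $X$ the *exact sampler*.

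**Definition:** The *sampling LP with margin* $\lambda\ge0$ minimizes

$$C_\lambda(y)=C(y)+\lambda\sum_i\mathbb E|y_i|$$

over all policies. The *beliefs* of a solution $y$ are $b_i(a)=\frac12(1+a\,\mathbb Ey_i)$ for $a=\pm1$.

A solution exists because $C_\lambda$ is convex and continuous on a closed, bounded, convex subset of $L^2$.

For $\lambda=0$, minimizing over policies with given beliefs defines a convex free energy whose minimum is at most $\Phi$. Like those of [25], it reduces to the MAP relaxation at zero temperature. Indeed, Jensen's inequality, $\mathbb E|\ell_i|=T\ln2$ and comparison with constant policies give

$$E(\mathbb Ey)\le\min_{[-1,1]^n}E+nT\ln2. \tag{3}$$

## 3 When does the LP give an exact sample?

Given $x\in\{-1,1\}^n$, $p\in\mathbb R^n$ and $r\ge0$, define $x^{p,r}$ by overwriting $x_i$ with $\operatorname{sgn}p_i$ wherever $|p_i|>r$.

**Overwriting lemma:** For every subgradient $g$ of $E$ at $p$,

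$$E(x^{p,r})-E(x)\le\langle g,\,x^{p,r}-x\rangle .$$

**Proof:** Linear terms give equality, so consider one edge. By flipping $j$ we may assume $s_{ij}=1$. Write $x'=x^{p,r}$, and let $\sigma$ be a subgradient of $|\cdot|$ at $p_i-p_j$. With $\rho(u)=|u|-\sigma u\ge0$, we must show that $\rho(x_i'-x_j')\le\rho(x_i-x_j)$.

If $p_i=p_j$, then either neither variable is overwritten or both receive the same value. If $p_i>p_j$, then $\sigma=1$, and the left side is positive only when $x'_i=-1$ and $x_j'=1$. This forces $-r\le p_j<p_i\le r$, so neither variable is overwritten. The case $p_i<p_j$ is symmetric. □

**Theorem 1: Non-tied variables = exact sample.** Let $y$ solve the sampling LP of a model (1), with any margin $\lambda\ge0$. Almost surely,

$$X_i=\operatorname{sgn}y_i\quad\text{for every $i$ with }y_i\ne0 .$$

In particular, $\Pr(x_i=a)\le2\,b_i(a)$ for every $i$ and $a$.

**Proof:** The vector $X'=X^{y,0}$ is an integer policy. Put $d=X-X'$. If $d_i\neq0$ then $d_i=-2\operatorname{sgn}y_i$. Hence $y+\theta d$ is a policy for $0\le\theta\le\frac12$, and the margin term has non-positive derivative at $\theta=0$.

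The directional derivative of $E$ at $y$ is the maximum of $\langle g,d\rangle$ over subgradients $g$. By the overwriting lemma it is at most $E(X)-E(X')$. Optimality of $y$ and dominated convergence give

$$0\le\frac{d}{d\theta}C_\lambda(y+\theta d)\Big|_{\theta=0^+}\le C(X)-C(X').$$

By the sampling lemma, $X'=X$.

Consequently $X_i=a$ implies $ay_i\ge0$, so $\mathbf 1[X_i=a]\le1+ay_i$. Taking expectations proves the last statement. □

### 3.1 Where can ties occur?

Theorem 1 is informative when ties are rare. Any balanced subgraph gives a bound on them.

**Claim: Ties need frustration or a margin.** Let a signing $\tau$ satisfy all edges in a set $S$, and let $\rho_i$ be the total weight of the edges at $i$ outside $S$. Let $X^\pm$ be the exact samplers, driven by the same noise, of the models with edges $S$ and fields $h_i\pm\tau_i(\rho_i+\lambda)$. Then every solution $y$ with margin $\lambda$ satisfies

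$$\tau_iX_i^-\le\tau_iy_i\le\tau_iX_i^+\quad\text{almost surely.}$$

**Proof:** The noise is symmetric, so after flipping variables and noise we may assume $\tau\equiv1$. Let $C^-$ be the cost for the model that defines $X^-$.

For a policy $z$, let $z^u_i=1$ if $z_i>u$, and $z_i^u=-1$ otherwise. All edges of $S$ are attractive, so $C^-(z)=\frac12\int_{-1}^1C^-(z^u)\,du$. Hence $X^-$ is the unique minimizer of $C^-$ among all policies.

Raising $y_i$ increases the margin term and the edges outside $S$ at rate at most $\rho_i+\lambda$. Writing $\vee$ and $\wedge$ for coordinatewise maximum and minimum, we get

$$0\le C_\lambda(y\vee X^-)-C_\lambda(y)\le C^-(y\vee X^-)-C^-(y)\le C^-(X^-)-C^-(y\wedge X^-).$$

The last step uses the submodularity of $|y_i-y_j|$. Thus $y\wedge X^-=X^-$. The upper bound is symmetric. □

For a balanced model and $\lambda=0$, the claim gives $y=X$. So the relaxation is exact on trees and on all attractive models, at every temperature.

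## 4 How can the non-tied variables be computed?

We cannot store a policy, but we only need its value at one noise vector. We assume exact real arithmetic and exact draws of the noise.

Fix $W>0$ with $W\ge\max_i\sum_jw_{ij}$, a tolerance $0<\varepsilon\le\frac14$, and a number of rounds $R$. For each round $t=0,\dots,R-1$, independently draw a fresh noise vector $\ell^t$. In that round each node $i$ also picks one neighbor $j$ with probability $w_{ij}/W$, and no neighbor with the remaining probability.

Starting from $p^0=0$, define functions of $\ell$ by

$$p_i^{t+1}(\ell)=p_i^t(\ell)+\frac{h_i+\ell_i}{W}-\operatorname{sgn}\Big(p_i^t(\ell)-s_{ij}\,p_j^t(\ell_1,\dots,\ell_i,\ell^t_{i+1},\dots,\ell^t_n)\Big). \tag{4}$$

The last term is omitted if no neighbor was picked, and $\operatorname{sgn}0=0$. By induction, $p_i^t$ depends on $\ell$ only through $\ell_1,\dots,\ell_i$.

The algorithm draws $\ell$ and outputs

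$$Y_i=\begin{cases}\operatorname{sgn}p_i^R(\ell)&\text{if }|p_i^R(\ell)|>\varepsilon R,\\0&\text{otherwise.}\end{cases}$$

Each evaluation of (4) makes two recursive calls, so there are $O(n2^R)$ calls in total.

**Theorem 2: Message passing = partial exact sample.** Let $y$ solve the sampling LP with margin $\lambda=2\varepsilon W$. Each of the sets

$$\{i:\ Y_i\ne0,\ Y_i\ne X_i\}\qquad\text{and}\qquad\{i:\ y_i\ne0,\ Y_i\ne \operatorname{sgn}y_i\}$$

has expected size at most $2ne^{-\varepsilon^2R/20}$. With $R=\lceil20\varepsilon^{-2}\ln(4n/\delta)\rceil$, both sets are empty with probability at least $1-\delta$, and the running time is $(n/\delta)^{O(1/\varepsilon^2)}$.

The proof uses an exponential potential.

**Drift lemma:** Let $q_i^t$ be random variables with $q_i^0=0$ and increments $\dot q_i^t=q_i^{t+1}-q_i^t$. Suppose that almost surely, for each $i$, the increments are either all non-positive or all at most $3$ in absolute value. Suppose also that

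$$\mathbb E\sum_i\mathbf 1[q_i^t>r]\,\dot q_i^t\le0\qquad\text{for all $t$ and all }r\ge0. \tag{5}$$

Then the expected number of $i$ with $q_i^R\ge\varepsilon R$ is at most $2ne^{-\varepsilon^2R/20}$.

**Proof:** Let $\gamma=\varepsilon/10$ and $\psi(q)=\cosh(\gamma\max(q,0))$. We have $\psi''\le\gamma^2\psi$ away from $0$, and $\frac92e^{3\gamma}\le5$. So for increments bounded by $3$, Taylor's formula gives

$$\psi(q_i^{t+1})\le(1+5\gamma^2)\,\psi(q_i^t)+\psi'(q_i^t)\,\dot q_i^t .$$

The same inequality is trivial when all increments are non-positive.

Since $\psi'(q)=\int_0^\infty\psi''(r)\mathbf 1[q>r]\,dr$, condition (5) shows that the last terms have non-positive expected sum. Hence $\mathbb E\sum_i\psi(q_i^R)\le ne^{5\gamma^2R}$. Now use $\psi(\varepsilon R)\ge\frac12e^{\gamma\varepsilon R}$. □

**Proof of Theorem 2:** Let $g^t_i=-h_i+\sum_jw_{ij}\operatorname{sgn}(p_i^t-s_{ij}p_j^t)$, with all functions evaluated at $\ell$. This is a subgradient of $E$ at $p^t$.

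Given $\ell_1,\dots,\ell_i$ and the rounds before $t$, the mixed noise vector in (4) has the same distribution as $\ell$. So if each $d_i$ is a bounded function of $\ell_1,\dots,\ell_i$ and those rounds, then

$$\mathbb E\langle d,\,p^{t+1}-p^t\rangle=-\frac1W\,\mathbb E\langle g^t-\ell,\,d\rangle . \tag{6}$$

*The first set.* Take $q_i^t=-X_ip_i^t$. If $|h_i+\ell_i|>W$, then $X_i=\operatorname{sgn}(h_i+\ell_i)$, since otherwise changing this coordinate alone would lower $C$. In that case all increments are negative. Otherwise they are bounded by $2$.

To check (5), put $X'=X^{p^t,r}$ and $d=(X'-X)/2$, so that $d_i=-X_i\mathbf 1[q_i^t>r]$. By (6) and the overwriting lemma, the left side of (5) is at most

$$-\frac1{2W}\,\mathbb E\big[C(X')-C(X)\big].$$

This is non-positive because $X'$ is an integer policy once the earlier rounds are fixed. Every node in the first set has $q_i^R>\varepsilon R$, so the drift lemma gives the bound.

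*The second set.* Put $a_i=\operatorname{sgn}y_i$. Take $q_i^t=2\varepsilon t-a_ip_i^t$ if $a_i\ne0$, and $q_i^t=0$ otherwise. If $|h_i+\ell_i|>W+\lambda$, then $y_i=\operatorname{sgn}(h_i+\ell_i)$ as before, and all increments are negative. Otherwise they are bounded by $2+4\varepsilon\le3$.

Put $d_i=-a_i\mathbf 1[q_i^t>r]$. By (6), the left side of (5) equals

$$\frac1W\Big(\lambda\,\mathbb E\|d\|_1-\mathbb E\langle g^t-\ell,d\rangle\Big). \tag{7}$$

Once the earlier rounds are fixed, $d$ is a feasible direction at $y$. Let $E'(y;d)$ denote the directional derivative. Optimality of $y$ gives

$$\lambda\,\mathbb E\|d\|_1\le\mathbb E\big[E'(y;d)-\langle\ell,d\rangle\big].$$

So (7) is non-positive provided that $E'(y;d)\le\langle g^t,d\rangle$.

We check this on each edge, again assuming $s_{ij}=1$. If $d_i=d_j$, the edge contributes nothing to either side. If $d_i>d_j$, it suffices to show that $y_i<y_j$ or $p_i^t>p_j^t$. Let $c=2\varepsilon t-r$. There are two possibilities.

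- If $d_i=1\ne d_j$, then $y_i<0$ and $p_i^t>-c$, while $y_j\ge0$ or $p_j^t\le-c$.
- If $d_j=-1\ne d_i$, then $y_j>0$ and $p_j^t<c$, while $y_i\le0$ or $p_i^t\ge c$.

Both give what we need, so (5) holds. Every node in the second set has $q_i^R\ge\varepsilon R$, and the drift lemma applies again. □

**Corollary: Bounds on every marginal.** With $R$ as in Theorem 2, for all $i$ and $a$,

$$P(Y_i=a)-\delta\ \le\ \Pr(x_i=a)\ \le\ P(Y_i=a)+P(Y_i=0)+\delta .$$

Both ends can be estimated by repeating the algorithm.

## 5 When is the Bethe free energy exact on tree-like graphs?

Fix a connected model $B$ of the form (1) with at least one edge. Constants in this section may depend on $B$ and $T$.

We flip $\hat B$ by its sheets, which makes it attractive. Minimizing (2) over the edge beliefs leaves a continuous function of the node means $z_u\in[-1,1]$ [24]:

$$F(z)=\sum_uF_u(z_u)+\sum_{uv}F_{uv}(z_u,z_v).$$

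Here $F_{uv}$ is the minimum of $U_{uv}-TH_{uv}$ for the given means, and the minimizing edge belief is unique. By Legendre duality, the Hessian of $F_{uv}$ in the interior is $T$ times the inverse covariance matrix of that belief. The two variables are positively correlated, so

$$\kappa_{uv}=-\frac{\partial^2F_{uv}}{\partial z_u\,\partial z_v}>0 . \tag{8}$$

Thus $F$ is submodular, as observed in [10, 23].

**Order lemma:** On each component of $\hat B$, two minimizers $z,z'$ are either equal, or one is larger at every node.

**Proof:** By submodularity, $z''=z\vee z'$ is a minimizer. By (F1), $\nabla F$ vanishes at both $z$ and $z''$. If $z''_u=z_u$, then (8) forces $z_v''=z_v$ at every neighbor $v$. So $z''$ agrees with $z$ everywhere or nowhere on the component. The same holds for $z'$. □

**Theorem 3: Bethe = true free energy.** If $\Delta(B)=0$, then every locally tree-like sequence of $N$-covers $G$ of $B$ satisfies

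$$\Phi(G)/N\to\phi(B).$$

If moreover the minimizer on $\hat B$ is unique, then its node beliefs approximate the true marginals of $G$ with average error tending to zero. In that case, for each $\eta>0$ and all large $N$, a linear-time algorithm outputs an assignment that differs from an exact sample in at most $\eta N$ nodes in expectation.

The idea is that algorithm (4) is local when $R$ is constant. It therefore leaves as few ties on a frustrated cover as on a balanced one.

**Proof:** Let $\mu$ be the largest value of $\sum_uz_u$ over minimizers on $\hat B$. By exchanging the sheets, the smallest value is $-\mu$.

*Step 1: Balanced covers.* Random $M$-covers of $\hat B$ are balanced. By (F2), (F3) and Markov's inequality, they satisfy $\Phi/M\to\phi(\hat B)$ in probability, for any choice of fields on $\hat B$. We can therefore fix one locally tree-like *reference sequence* along which this holds for all rational fields. By Lipschitz continuity it then holds for all fields.

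Both $\Phi$ and $\phi$ are concave in the fields, so limit points of gradients of $\Phi/M$ are supergradients of $\phi(\hat B)$. Hence the true node means, averaged over the copies of each node of $\hat B$, approach the convex hull of the minimizers.

Apply the claim of section 3.1 to the reference sequence, with $S$ the set of all edges. In flipped coordinates, the number of nodes with $X_i^+\ne X_i^-$ is $\frac12\sum_i(X_i^+-X_i^-)$. As $\lambda\to0$, the minimizers for the shifted fields approach the set of original minimizers. So

$$\limsup_{\lambda\to0}\ \limsup_{M\to\infty}\ \frac1M\,\mathbb E\,\#\{i:X_i^+\ne X_i^-\}\le\mu . \tag{9}$$

All other nodes have $y_i\neq0$.

*Step 2: All covers.* Order the nodes by independent uniform labels, and run (4) with constant $\varepsilon$ and $R$. Then $Y_i$ depends only on a bounded neighborhood of $i$. So the joint law of $\ell_i$, $Y_i$ and the outputs at the neighbors of $i$ is determined by the node of $B$ below $i$, except at $o(N)$ nodes. It follows that

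$$\frac1N\,\mathbb E\,\#\{i:Y_i=0\}\qquad\text{and}\qquad\frac1N\,\mathbb E\big[E(Y)-\langle\ell,Y\rangle\big]$$

have the same limits along all locally tree-like sequences. This includes the reference sequence, viewed as covers of $B$ with $N=2M$.

Fix $\eta>0$. By (9) and Theorem 2, we can choose $\varepsilon$ and then $R$ so that every locally tree-like sequence satisfies

$$\limsup\frac1N\,\mathbb E\,\#\{i:Y_i\ne X_i\}\le\mu+\eta. \tag{10}$$

Changing coordinate $i$ changes $E-\langle\ell,\cdot\rangle$ by at most $2(W+|h_i|+|\ell_i|)$. By Cauchy–Schwarz, the expected cost of $Y$ is within $O(N\sqrt{\mu+\eta})$ of $C(X)=\Phi$. Comparing with the reference sequence and letting $\eta\to0$ gives

$$\limsup\big|\Phi(G)/N-\tfrac12\phi(\hat B)\big|\le K\sqrt\mu, \tag{11}$$

where $K$ stays bounded under small changes of the potentials.

*Step 3: A unique minimizer.* A unique minimizer is symmetric, so $\mu=0$. Then (11) gives the free energy, and (10) gives the sampler once ties are filled in arbitrarily.

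By (10), the marginals are also close on average to the numbers $P(Y_i=1)$. These depend only on the node of $B$ below $i$, apart from $o(N)$ exceptions. Step 1 and (10), applied to the reference sequence, show that they tend to the minimizing beliefs as $\eta\to0$.

*Step 4: Several minimizers.* Let $b^0$ be a symmetric minimizer. We perturb $B$ so that $b^0$ is preferred. Add $\theta s_{ij}x_ix_j/b^0_{ij}(x_i,x_j)$ to the energy of each edge of $B$. For small $\theta>0$ the signs do not change. The Bethe free energy of $\hat B$ changes by $\theta L(b)$, where in flipped coordinates

$$L(b)=\sum_{uv}\ \sum_{x_u,x_v}x_ux_v\,\frac{b_{uv}(x_u,x_v)}{b^0_{uv}(x_u,x_v)} .$$

Clearly $L(b^0)=0$. We claim that $L(b)>0$ for every other minimizer $b$ of the unperturbed problem.

By (F1), both $b$ and $b^0$ are BP fixed-points. Measure messages and beliefs by half their log-odds. In passing from $b^0$ to $b$, let $d_{uv}$ be the change in the message from node $u$ to the factor $uv$, and let $D_u$ be the change in the belief at $u$. Then $b_{uv}/b^0_{uv}\propto\exp(d_{uv}x_u+d_{vu}x_v)$. So the edge $uv$ contributes a positive multiple of $\sinh d_{uv}\sinh d_{vu}$ to $L(b)$.

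The factor maps an incoming message $a$ to $\operatorname{artanh}(\tanh(w_{uv}/T)\tanh a)$, whose derivative lies in $(0,1)$. Hence there are numbers $c_{uv}\in(0,1)$ with

$$D_u=d_{uv}+c_{vu}d_{vu}=\sum_{v'\sim u}c_{v'u}d_{v'u} .$$

Consider a component on which $b\ne b^0$. By the order lemma, all $D_u$ there have the same strict sign. We treat the positive case, since the other is symmetric. If $d_{uv}\le0$, then $d_{vu}>0$, and

$$D_v-D_u=(1-c_{vu})d_{vu}-(1-c_{uv})d_{uv}>0. \tag{12}$$

Suppose that some $d_{uv}$ is negative, and choose one with $D_u$ smallest. Since $d_{uv}=\sum_{v'\ne v}c_{v'u}d_{v'u}$, some $d_{v'u}$ is negative. Then (12) gives $D_{v'}<D_u$, a contradiction. So all $d_{uv}$ are non-negative.

Now let $u$ maximize $D_u$. By (12), $d_{uv}>0$ for every neighbor $v$. Since $D_u>0$, some $d_{vu}$ is positive too. This proves the claim.

Any minimizer $b^\theta$ of $F+\theta L$ has $L(b^\theta)\le0$, and $F(b^\theta)\to\phi(\hat B)$ as $\theta\to0$. By the claim, $b^\theta\to b^0$. So the value of $\mu$ for the perturbed model tends to zero. The perturbation changes $\Phi(G)/N$ and $\phi(\hat B)$ by $O(\theta)$. Applying (11) and letting $\theta\to0$ completes the proof. □

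### 5.1 When frustration makes inference hard

If $\Delta(B)>0$, the free energy of a cover measures how frustrated the cover is.

In this case $B$ is not balanced, since otherwise $\hat B$ would be two copies of $B$. So $\hat B$ is connected. Also, $B$ has more edges than nodes. Otherwise $\hat B$ would have a single cycle, its Bethe free energy would be convex [25], and averaging would produce a symmetric minimizer.

**Frustration lemma:** If $\Delta(B)>0$, there is a constant $K$ such that every $N$-cover $G$ satisfies

$$\Phi(G)\le\tfrac N2\phi(\hat B)+K\,\mathrm{fr}(G)\qquad\text{and}\qquad\phi(G)\ge\tfrac N2\phi(\hat B)+\mathrm{fr}(G)/K-1 .$$

**Proof:** *Upper bound.* Take a signing $\tau$ that violates $k=\mathrm{fr}(G)$ edges, and delete those edges. This changes $\Phi$ by $O(k)$ and leaves a balanced model. Map each node $i$ to the node of $\hat B$ that lies on sheet $\tau_i$ above the same node of $B$. The remaining edges map to edges of $\hat B$.

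The numbers of preimages of a node and of an incident edge differ by at most $k$. The two sheets above each node of $B$ have $N$ preimages in total, and $\hat B$ is connected. So every node and edge of $\hat B$ has $N/2+O(k)$ preimages. Copying a minimizer from $\hat B$ therefore gives the value $\frac N2\phi(\hat B)+O(k)$ in (2). Now apply (F2).

*Lower bound.* Copy a minimizer on $G$ to $\hat G$, which is an $N$-cover of $\hat B$, and use flipped coordinates. Sort the means above each node $u$ of $\hat B$ as $z_u^1\ge\dots\ge z_u^N$. Exchanging the sheets acts on means by $(z^*)_{(i,\tau)}=-z_{(i,-\tau)}$. It preserves $F$, and $(z^k)^*=z^{N+1-k}$.

Let $n_u(a)$ count the copies of $u$ with mean above $a$. Let $n_{uv}(a,a')$ count the copies of the edge $uv$ whose ends have means above $a$ and $a'$ respectively. Integrating (8) gives

$$2\phi(G)=\sum_{k=1}^NF(z^k)+\sum_{uv}\iint\kappa_{uv}(a,a')\Big[\min\big(n_u(a),n_v(a')\big)-n_{uv}(a,a')\Big]\,da\,da'. \tag{13}$$

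Indeed, the sum of $F_{uv}$ over a matching depends on the matching only through $-\iint\kappa_{uv}n_{uv}$, with the integral taken over an interior square containing all the means. The sorted matching has $n_{uv}=\min(n_u,n_v)$. The bracket is non-negative, and it vanishes outside that square.

Put $\Gamma=2\phi(G)-N\phi(\hat B)$. By (13), $\Gamma$ bounds each integral and also bounds $\sum_k\big(F(z^k)-\phi(\hat B)\big)$. We must show that $\mathrm{fr}(G)=O(\Gamma+1)$.

No minimizer is symmetric. By the order lemma and compactness, there is $\delta>0$ such that

$$z\ge z^*\ \text{ and }\ F(z)<\phi(\hat B)+\delta\quad\Longrightarrow\quad z_u-z^*_u\ge\delta\ \text{ for all }u .$$

Let $m=\lfloor\Gamma/\delta\rfloor+1$. If $m>N/2$, we are done because $G$ has $O(N)$ edges. Otherwise, some $k$ with $\lfloor N/2\rfloor-m<k\le\lfloor N/2\rfloor$ has $F(z^k)<\phi(\hat B)+\delta$. Then each interval $I_u=[z_u^{N+1-k},z_u^k)$ has length at least $\delta$.

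Call the $k$ largest copies of $u$ *high* and the $k$ smallest *low*. Order equal means so that exchanging the sheets swaps high and low. At most $2m$ copies of $u$ are neither.

Let $e_{uv}$ count the copies of $uv$ that join a high copy of $u$ to a low copy of $v$. On $I_u\times I_v$, both $n_u$ and $n_v$ lie between $k$ and $N-k$, so the bracket in (13) is at least $e_{uv}-2m$. This rectangle contains a square of side $\delta/2$ inside $[-1+\delta/4,\,1-\delta/4]^2$, where $\kappa_{uv}$ is bounded below by a positive constant. Hence $e_{uv}=O(\Gamma+1)$.

Sign each node of $G$ by the sheet of its high copy, and arbitrarily if it has none. A violated edge either touches one of the $O(m)$ nodes with no high copy, or has a copy joining a high node to a low node. So $\mathrm{fr}(G)=O(\Gamma+1)$. □

**Theorem 4: Broken symmetry = hardness.** Suppose $\Delta(B)>0$.

1. One locally tree-like sequence of covers has $\Phi/N\to\phi(B)-\Delta(B)$, and another has $\liminf\Phi/N\ge\phi(B)$.
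2. Assume the Unique Games Conjecture and NP ≠ RP. Then there is $c>0$ such that, for all $k$ and $\eta>0$, no randomized polynomial-time algorithm estimates $\Phi$ to within $cN$ on all $N$-covers with at most $\eta N$ cycles of length at most $k$.

**Proof:** For part 1, use the reference sequence and random covers of $B$, applying (F3) to the latter.

For part 2, we start from the hardness of Max-Cut [8, 13]. Under the conjecture, for every small $\zeta>0$ it is NP-hard to distinguish graphs in which some cut misses at most a $\zeta$ fraction of the edges from graphs in which every cut misses an $\Omega(\sqrt\zeta)$ fraction. Give the edges sign $-1$, and replace each node by an expander with edges of sign $+1$, as in [16]. This bounds the degree and preserves $\mathrm{fr}$.

We obtain an absolute constant $d_0$ with the following property. For every $A>1$ there is $\beta>0$ such that, among signed multigraphs $H$ with $M$ nodes and degree at most $d_0$, it is NP-hard to distinguish

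$$\mathrm{fr}(H)\le\beta M\qquad\text{from}\qquad\mathrm{fr}(H)\ge A\beta M. \tag{14}$$

*The gadget.* Let $Q$ be a connected cover of $B$ of large odd degree. A frustrated cycle of $B$ has a lift that winds around it an odd number of times, so $Q$ has a frustrated cycle. Choose a connected spanning subgraph $Q_0$ whose only cycle is frustrated.

Since $B$ has more edges than nodes, the number of edges outside $Q_0$ grows with the degree of the cover. We can thus fix $Q$ so that $d_0$ of these edges, called *ports*, lie above the same edge $ij$ of $B$. The gadget is $\hat Q$, and its *core* $\hat Q_0$ is connected. Each port has two copies in the gadget, with $i$-ends on opposite sheets.

*The cover.* Take one gadget for each node of $H$. For each edge of $H$, with sign $s$, pick an unused port in each of its two gadgets. In the first, take the copy whose $i$-end is on sheet $+1$. In the second, take the copy whose $i$-end is on sheet $s$. Exchange the $j$-ends of these two edges. The result is an $N$-cover $G_H$ of $B$ with $N=O(M)$.

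A signing that satisfies the core of gadget $a$ equals $t_a$ times the sheet, for some $t_a=\pm1$. The two new edges between such gadgets $a$ and $a'$ are satisfied exactly when $t_at_{a'}=s$. A gadget with a violated core affects at most $d_0$ edges of $H$. Hence

$$\mathrm{fr}(H)/d_0\le\mathrm{fr}(G_H)\le2\,\mathrm{fr}(H).$$

*Removing short cycles.* Let $\tilde G$ be a random $M$-cover of $G_H$. Then $\mathrm{fr}(\tilde G)\le M\,\mathrm{fr}(G_H)$. By (F3), with probability tending to one, $\tilde G$ has at most $\eta NM$ cycles of length at most $k$, and $\Phi(\tilde G)\ge M\phi(G_H)-O(M\ln M)$.

Apply the upper bound of the frustration lemma to $\tilde G$ and the lower bound to $G_H$. This gives

$$\mathrm{fr}(H)/K'-o(M)\ \le\ \frac{\Phi(\tilde G)}M-\frac N2\phi(\hat B)\ \le\ K'\,\mathrm{fr}(H),$$

where $K'$ depends only on $B$ and $T$. Take $A=2K'^2$ in (14). For small enough $c$, an estimate of $\Phi(\tilde G)$ to within $cNM$ separates the two cases. This would put NP in BPP, and hence give NP = RP. □

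## 6 Two illustrative examples

**The factor 2 is sharp.** Take a triangle with all $s_{ij}=-1$, unit weights, and fields $h=(1,0,0)$. Its MAP relaxation has the unique solution $y=0$. By (3), the sampling LP with no margin has $b_1(1)\to\frac12$ as $T\to0$. Every MAP assignment has $x_1=1$, so $\Pr(x_1=1)\to1$.

**Correlation decay is not needed.** Take a uniform ferromagnet on $K_{3,3}$, below the critical temperature of the 3-regular tree. Its Bethe free energy has two non-degenerate global minima. A small positive field makes one of them the unique global minimum and leaves the other as a local minimum.

Now join two non-adjacent nodes by a sufficiently weak repulsive edge, and call the result $B$. Non-degenerate minima persist under small perturbations. So $B$ is frustrated and has at least two BP fixed-points, while $\hat B$ has a unique minimizer. By Theorem 3, the fixed-point of lowest free energy gives the correct free energy and marginals, asymptotically, on every locally tree-like sequence of covers.

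## 7 Discussion

The distinction between tied and non-tied variables extends from MAP estimation to sampling. In binary pairwise models, the non-tied variables of the sampling LP belong to an exact sample at every temperature. On locally tree-like covers, the single finite-dimensional quantity $\Delta(B)$ decides whether the Bethe prediction for the free energy always holds.

The results have limits. We have not treated hard constraints, larger alphabets or higher-order factors. Theorem 3 gives marginals and samples only when the minimizer on the double cover is unique. The hardness in Theorem 4 is conditional, whereas for homogeneous repulsive models it needs only NP ≠ RP [19].

The running time in Theorem 2 is polynomial for each fixed margin, but its exponent is too large for practical use. A polynomial dependence on $1/\varepsilon$ would give efficient sampling for ferromagnets with mixed fields, which is as hard as approximately counting independent sets in bipartite graphs [4]. It would be useful to know how much of the guarantee survives for cheaper relaxations, such as those based on a single perturbed MAP problem [6, 15], and whether adding clusters [20] can remove ties while keeping it.
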